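# NONDIFFERENTIABLE SECOND ORDER SYMMETRIC DUALITY WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong duality theorem of Ahmad and Husain for Wolfe type nondifferentiable second order symmetric programs. That theorem concerns a local optimum at which the Hessian $K_{yy}$ is nonsingular and one of its $y$-derivatives is definite. A single substitution replaces the Fritz John conditions. The same substitution shows that no local optimum satisfies both hypotheses, so that the published theorem and its minimax mixed integer version are true but vacuous. The direct proof does not rely on this fact. It also applies when definiteness is replaced by the attainable condition that the second order variable vanishes at the optimum.

**Key Words:** Symmetric Duality; Second Order Duality; η-Bonvexity; Support Function; Mixed Integer Programming

## 1. INTRODUCTION

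Two programs form a symmetric dual pair when one rule of dualization carries each into the other. Such pairs were found by Dorn [6] in the quadratic case and by Dantzig *et al.* [4] for a convex-concave kernel $K(x,y)$. Chandra and Husain [3] admitted nondifferentiable terms. Second order duality goes back to Mangasarian [11] and Mond [12], and its mixed integer form was studied by Gulati and Ahmad [9]. Ahmad and Husain [2] combined these features under η-bonvexity. Related models appear in Yang *et al.* [15] and Agarwal *et al.* [1].

The central result of [2] is its strong duality theorem (Theorem 2 there). Its proof, like the other proofs of second order symmetric duality known to us, rests on Fritz John conditions. It invokes the nondifferentiable version due to Mond [13] and obtains eleven relations in four multipliers. It must then exclude the abnormal case and analyse equality in the Schwarz inequality.

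The aim of this note is to remove these steps. We take $q=K_y+K_{yy}p$ as a variable in place of $p$. The constraints then decouple, and the theorem follows by varying $y$, $q$ and $x$ in turn. The only tools are elementary calculus, the Cauchy–Schwarz inequality and the separation of a point from a closed convex set. Section 3 contains the complete proof. Sections 4 and 5, which that proof does not need, show that the hypotheses printed in [2] cannot hold together.

Taking a gradient as a variable is the classical idea of the Legendre transformation; see Dennis [5] and Rockafellar [14]. Local optimality in the dual of a nonlinear program was examined by Fujiwara *et al.* [8]. Lemma 1 is a standard fact on support functions (compare Eisenberg [7] and [14]), and the proof of weak duality is a rearrangement of the one in [2]. Defects in other second order duality theorems were corrected by Yang and Zhang [16] and by Husain and Ahmad [10]. We know of no earlier source for the present proof of Theorem 2, or for Theorem 3.

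## 2. NOTATIONS AND PREREQUISITES

Throughout, $K:R^n\times R^m\to R$ is thrice differentiable, with partial gradients $K_x,K_y$ and partial Hessians $K_{xx},K_{yy}$. Vector inequalities are componentwise, and $e_i$ is the $i$th unit vector. For a symmetric positive semidefinite matrix $A$, put

$$|x|_A=(x^tAx)^{1/2},\qquad Q_A=\{q:\ q\le Aw\ \text{ for some } w \text{ with } w^tAw\le1\}.$$

Since $|x|_A$ is the Euclidean length of $A^{1/2}x$, it obeys the triangle inequality, and $x^tAw\le|x|_A$ whenever $w^tAw\le 1$.

*Definition 1* — A twice differentiable function $f$ is *η-bonvex at $u$* if, for all $x$ and $r$,

$$f(x)-f(u)\ge\eta(x,u)^t[\nabla f(u)+\nabla^2f(u)r]-\tfrac12r^t\nabla^2f(u)r.$$

It is *η-boncave at $u$* if the reverse inequality holds for all $x$ and $r$.

## 3. WOLFE TYPE SECOND ORDER SYMMETRIC DUALITY

Let $B$ and $C$ be symmetric positive semidefinite, of orders $n$ and $m$. The programs of [2] are as follows. The kernel and its derivatives are evaluated at $(x,y)$ in the first and at $(u,v)$ in the second.

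**Primal (WP):**

$$\text{Minimize } F(x,y,p)=K+|x|_B-y^t(K_y+K_{yy}p)-\tfrac12p^tK_{yy}p$$

$$\text{subject to } K_y+K_{yy}p\le Cw,\quad w^tCw\le1,\quad x\ge0. \tag{1}$$

**Dual (WD):**

$$\text{Maximize } G(u,v,r)=K-|v|_C-u^t(K_x+K_{xx}r)-\tfrac12r^tK_{xx}r$$

$$\text{subject to } K_x+K_{xx}r+Bz\ge0,\quad z^tBz\le1,\quad v\ge0. \tag{2}$$

***Lemma 1*** — *(a) The supremum of $x^tq$ over $q\in Q_A$ is $|x|_A$ if $x\ge0$, and $+\infty$ otherwise.*

*(b) If $x^ta\le|x|_A$ for all $x\ge0$, then $a\in Q_A$.*

PROOF: (a) If $x_j<0$, take $q=-se_j$ with $s\to+\infty$. If $x\ge0$, then $x^tq\le x^tAw\le|x|_A$. Equality holds for $q=Ax/|x|_A$, or for $q=0$ when $|x|_A=0$.

(b) The set $\{Aw:w^tAw\le1\}$ is compact and convex, being the image under $A^{1/2}$ of the unit ball of the range of $A^{1/2}$. Its sum $Q_A$ with the nonpositive orthant is therefore closed and convex. If $a\notin Q_A$, separation gives $x$ with $x^ta>\sup_{q\in Q_A}x^tq$. By (a), $x\ge0$ and $x^ta>|x|_A$, contrary to the assumption. ∎

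***Theorem 1*** *(Weak duality) — Let $(x,y,w,p)$ satisfy (1) and let $(u,v,z,r)$ satisfy (2). Suppose that*

*(i) $K(\cdot,v)+(\cdot)^tBz$ is $\eta_1$-bonvex at $u$;*

*(ii) $K(x,\cdot)-(\cdot)^tCw$ is $\eta_2$-boncave at $y$;*

*(iii) $\eta_1(x,u)+u\ge0$ and $\eta_2(v,y)+y\ge0$.*

*Then $F(x,y,p)\ge G(u,v,r)$.*

PROOF: The bracket in Definition 1 is nonnegative in (i), by (2), and nonpositive in (ii), by (1). By (iii), the two inequalities therefore remain true when $\eta_1$ is replaced by $-u$ and $\eta_2$ by $-y$. After cancellation they read

$$G+|v|_C\le K(x,v)+x^tBz,\qquad K(x,v)-v^tCw\le F-|x|_B.$$

Hence $G\le K(x,v)+|x|_B-|v|_C\le F$. ∎

*Remark:* In [2], hypothesis (ii) is misprinted as "bonvex". The inequality used in the proof there is boncavity.

With alternative (ii), the next statement is Theorem 2 of [2].

***Theorem 2*** *(Strong duality) — Let $(\bar x,\bar y,\bar w,\bar p)$ be locally optimal for (WP). Suppose that*

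*(i) $K_{yy}(\bar x,\bar y)$ is nonsingular,*

*and that either*

*(ii) $\dfrac{\partial K_{yy}}{\partial y_i}(\bar x,\bar y)$ is positive or negative definite for some $i$, or*

*(ii′) $\bar p=0$.*

*Then $\bar p=0$, and there is $\bar z$ such that $(\bar x,\bar y,\bar z,0)$ is feasible for (WD) and $F(\bar x,\bar y,\bar p)=G(\bar x,\bar y,0)$. If the hypotheses of Theorem 1 hold for all feasible pairs, then both points are globally optimal.*

PROOF: Write $H=K_{yy}$, and replace the variable $p$ by

$$q=K_y+Hp. \tag{3}$$

By (i), $p=H^{-1}(q-K_y)$ is a differentiable function of $(x,y,q)$ for $(x,y)$ near $(\bar x,\bar y)$. Thus $(\bar x,\bar y,\bar w,\bar q)$ is a local minimizer of

$$F=K+|x|_B-y^tq-\tfrac12p^tHp\quad\text{subject to}\quad x\ge0,\ \ q\le Cw,\ \ w^tCw\le1. \tag{4}$$

These constraints leave $y$ free and do not link $x$ with $(q,w)$. We vary each of the three blocks with the other two held fixed.

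*Varying $y$.* Let a prime denote $\partial/\partial y_i$. From (3) we have $K_y-q=-Hp$ and $He_i+Hp'=-H'p$. Therefore

$$F'=-p^t(He_i+Hp')-\tfrac12p^tH'p=\tfrac12p^tH'p. \tag{5}$$

This vanishes at the minimizer, so (ii) gives $\bar p=0$.

Under either alternative, then, $\bar p=0$ and $\bar q=K_y$. Here and below, $K,K_x,K_y$ are evaluated at $(\bar x,\bar y)$. After a step of size $s$ we have $p=O(s)$, so the last term of $F$ in (4) is $O(s^2)$.

*Varying $q$.* Let $q\in Q_C$, with a corresponding $w$. The segment from $(\bar q,\bar w)$ to $(q,w)$ is feasible, and along it $F$ changes by $-s\bar y^t(q-\bar q)+O(s^2)$. Hence $\bar q$ maximizes $\bar y^tq$ over $Q_C$. By Lemma 1(a),

$$\bar y\ge0,\qquad \bar y^tK_y=|\bar y|_C. \tag{6}$$

*Varying $x$.* When $\bar x$ moves to $\bar x+sd$, the change in $F$ is

$$s\,d^tK_x+|\bar x+sd|_B-|\bar x|_B+O(s^2).$$

For $d=\bar x$, small $s$ of either sign is feasible, and so

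$$\bar x^tK_x+|\bar x|_B=0. \tag{7}$$

For any $d\ge0$, let $s\downarrow0$. The triangle inequality gives $d^tK_x+|d|_B\ge0$. By Lemma 1(b), $-K_x\in Q_B$; that is, $K_x+B\bar z\ge0$ for some $\bar z$ with $\bar z^tB\bar z\le1$.

Thus $(\bar x,\bar y,\bar z,0)$ satisfies (2), and by (6) and (7),

$$F(\bar x,\bar y,0)=K+|\bar x|_B-|\bar y|_C=G(\bar x,\bar y,0).$$

The assertion on global optimality now follows from Theorem 1. ∎

*Example:* Take $n=m=1$, $B=C=1$ and $K=\frac12x^2-2x-\frac12y^2+2y$. The hypotheses of Theorem 1 hold with $\eta_1=x-u$ and $\eta_2=v-y$. Program (WP) minimizes $\frac12x^2-x+\frac12(y+p)^2$ subject to $y+p\ge2-w$, $|w|\le1$ and $x\ge0$.

The optimum $(1,1,1,0)$ satisfies (i) and (ii′). It yields the dual optimum $(1,1,1,0)$, with common value $0$. The optimum $(1,-1,1,2)$ has $\bar y<0$, so (i) alone would not suffice.

## 4. THE DEFINITENESS HYPOTHESIS

Identity (5) holds near the minimizer as well as at it. This gives the following result, which is our reason for including (ii′).

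***Theorem 3*** — *No local optimum of (WP) satisfies both (i) and (ii) of Theorem 2.*

PROOF: Suppose that one does, and let $i$ be as in (ii). By (5), $\bar p=0$. In the variables of (4), the line $y=\bar y+se_i$, with $x,q,w$ fixed, is feasible for small $s$ of either sign. The number $c=\partial^3K/\partial y_i^3(\bar x,\bar y)$ is a diagonal entry of a definite matrix, so $c\neq0$.

Assume first, as in Section 2 of [2], that the third derivatives are continuous. The relation $He_i+Hp'=-H'p$ gives $p'=-e_i$ at $s=0$. Hence $p=-se_i+o(s)$, and (5) becomes

$$F'=\tfrac12s^2(c+o(1)).$$

So $F$ is strictly monotone through $s=0$, which contradicts local optimality.

Without continuity we use Taylor's formula instead. Let $k(s)$ be the value of $K+|x|_B-y^tq$ on the line. Then $k'=-e_i^tHp$, $k''=e_i^tHe_i$ and $k'''(0)=c$. Completing the square gives

$$F=k-sk'+\tfrac12s^2k''-\tfrac12(p+se_i)^tH(p+se_i).$$

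The last term is $O(s^4)$, because $H^{-1}$ is locally bounded and

$$H(p+se_i)=K_y(\bar x,\bar y)-K_y(\bar x,\bar y+se_i)+sHe_i=O(s^2).$$

Expanding $k,k',k''$ at $0$ now gives $F=k(0)+\frac16cs^3+o(s^3)$. Again there is no minimum at $s=0$. ∎

*Remark:* Theorem 3 uses only the substitution (3) and the identity (5). It is thus a second and still shorter proof of Theorem 2 of [2] exactly as printed, and it shows that statement to be vacuous.

For an illustration, take $n=m=1$, $K=x-e^y$ and $B=C=0$. The origin is a first order stationary point of (WP) at which (i) and (ii) hold. Along the feasible curve $x=w=0$, $p=-y$, $y\le1$, however, $F=-e^y(1-y+\frac12y^2)$. This has derivative $-\frac12y^2e^y$ and so is strictly decreasing.

## 5. MINIMAX MIXED INTEGER PROGRAMMING

Split $x=(x^1,x^2)$ and $y=(y^1,y^2)$, and confine $x^1$ and $y^1$ to sets $U$ and $V$ of integer vectors. For each $(x^1,y^1)$, form (WP) for the kernel $(x^2,y^2)\mapsto K(x,y)$. Only this kernel need be thrice differentiable. The program (SP) of [2] maximizes, over $x^1\in U$, the minimum of the resulting objective over $y^1\in V$ and the feasible $(x^2,y^2,w,p)$.

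Theorem 3 of [2] asserts that an optimal solution of (SP) yields an optimal solution of the corresponding minimax dual, with the same value. Its hypotheses include the two conditions below.

***Corollary*** — *No optimal solution $(\bar x,\bar y,\bar w,\bar p)$ of (SP) has both $K_{y^2y^2}(\bar x,\bar y)$ nonsingular and some $\partial K_{y^2y^2}/\partial y^2_i(\bar x,\bar y)$ positive or negative definite. In particular, Theorem 3 of [2] holds, vacuously.*

PROOF: Fix $x^1=\bar x^1$ and $y^1=\bar y^1$. Then $(\bar x^2,\bar y^2,\bar w,\bar p)$ is optimal for the resulting program (WP), and Theorem 3 above applies. ∎

## REFERENCES

1. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, *Abstr. Appl. Anal.*, **2011**, Article ID 103597.
2. I. Ahmad and Z. Husain, *Indian J. Pure Appl. Math.*, **35** (2004), 665-76.
3. S. Chandra and I. Husain, *Bull. Austral. Math. Soc.*, **24** (1981), 295-307.
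4. G. B. Dantzig, E. Eisenberg and R. W. Cottle, *Pacific J. Math.*, **15** (1965), 809-12.
5. J. B. Dennis, *Mathematical Programming and Electrical Networks*, Wiley, New York, 1959.
6. W. S. Dorn, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
7. E. Eisenberg, *Bull. Amer. Math. Soc.*, **68** (1962), 192-95.
8. O. Fujiwara, S.-P. Han and O. L. Mangasarian, *Local Duality of Nonlinear Programs*, MRC Technical Summary Report 2329, University of Wisconsin, Madison, 1982.
9. T. R. Gulati and I. Ahmad, *European J. Oper. Res.*, **101** (1997), 122-29.
10. Z. Husain and I. Ahmad, *Optim. Lett.*, **2** (2008), 599-604.
11. O. L. Mangasarian, *J. Math. Anal. Appl.*, **51** (1975), 607-20.
12. B. Mond, *Opsearch*, **11** (1974), 90-99.
13. B. Mond, *J. Math. Anal. Appl.*, **46** (1974), 169-74.
14. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
15. X. M. Yang, X. Q. Yang and K. L. Teo, *European J. Oper. Res.*, **144** (2003), 554-59.
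16. X. M. Yang and P. Zhang, *Bull. Austral. Math. Soc.*, **72** (2005), 265-70.
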